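# Forecast Evaluation of Identified Sets and other Concave Set-Valued Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex level sets are necessary for elicitability, but in general not sufficient. We prove that they suffice for the exhaustive elicitability of functionals with compact convex values which are concave or convex under mixtures, subject to a Lipschitz condition or to dependence on finitely many moments with open range. Our main application concerns identified sets given by moment inequalities $g_j(x)\le \mathbf E[b_j(Y)]$, any of which may be slack. For convex differentiable $g_j$ and bounded sets satisfying Slater's condition, elicitability is equivalent to convexity of the level sets, which is automatic for linear inequalities with distinct known normals. We give an explicit score whose regret dominates a squared Wasserstein distance. The equivalence extends to finitely many smooth non-convex inequalities under a constraint qualification. Conversely, for homogeneous systems in which every inequality can become redundant and the bounds are separately varying identifiable functionals, elicitability forces each bound to be a monotone transform of a mean. Finally, the Vorob'ev expectation of a random set has convex level sets but is not elicitable.

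## 1 Introduction

Many decisions depend on a quantity which the available information only confines to a set. The effect of a treatment can merely be bounded when participants drop out of a trial, and so can the payoffs of firms whose market has several equilibria. The values compatible with the distribution of the observations form the *identified set* (Manski, 2003), which is commonly described by moment inequalities. When that distribution changes with time or with covariates, the identified set has to be predicted, and rival predictions have to be compared.

A sound comparison requires a scoring function whose expectation is uniquely minimised by the correct forecast. Functionals admitting such a score are called *elicitable* (Osband, 1985; Gneiting, 2011). Fissler, Frongillo, Hlavinová and Rudloff (2021), henceforth FFHR, developed this theory for set-valued functionals. They separate *selective* forecasts, which name one point of the set, from *exhaustive* forecasts, which name all of it. They show that the two kinds of elicitability essentially exclude each other.

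This leaves open which functionals are exhaustively elicitable. Convex level sets (CxLS) are necessary. For real-valued functionals they are also sufficient, under continuity and non-degeneracy conditions (Lambert et al., 2008; Steinwart et al., 2014). We know of no such criterion for sets. The exhaustive scores of FFHR for prediction intervals and Vorob'ev quantiles integrate an identification function over the reported set. This works because the sign of a single expectation decides whether a point belongs to the set.

Even simple identified sets lack this structure. Let $\beta_1,\beta_2,\beta_3$ be three positive means and consider the polygon

$$\{x\in[0,\infty)^2 \mid x_1\le\beta_1,\ x_2\le\beta_2,\ x_1+x_2\le\beta_3\}.$$

It does not determine the means, since an inequality may be slack. Neither the membership of a given point nor the sharp upper bound $\min(\beta_1+\beta_2,\beta_3)$ for $x_1+x_2$ has convex level sets, so neither is elicitable. We shall see that the polygon is elicitable nonetheless.

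The reason is concavity under mixtures. Theorem 3.2 states that a functional determined by countably many concave statistics, satisfying a local boundedness condition, is elicitable if and only if it has CxLS. Its score can be chosen to rank calibrated forecasts by a measure of their size alone. Section 3.2 supplies a converse: if a constraint can be made redundant, every strictly consistent score gives rise to such a measure of size.

Section 4 applies these results to identified sets. For convex inequalities and bounded sets satisfying Slater's condition, Theorem 4.1 characterises elicitability and gives an explicit score. Theorem 4.5 treats smooth non-convex inequalities under a constraint qualification. Theorem 4.6 shows, for a class of homogeneous systems, that no identifiable functional other than a transformed mean can serve as a bound. Section 5 takes up a question of FFHR on expectations of random sets: the logarithmic mean is elicitable, and the Vorob'ev expectation is not. Section 6 discusses related work, and three technical proofs are given in the Appendix.

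## 2 Exhaustive elicitability and entropy

### 2.1 Scoring functions and level sets

Throughout, $\mathcal M$ is a convex class of probability measures on a measurable space $\mathsf O$, and $T\colon\mathcal M\to\mathsf A$ is a functional. In our applications the elements of $\mathsf A$ are sets, and "elicitable" means exhaustively elicitable. We take $\mathsf A=T(\mathcal M)$. This is no restriction, since any further report can be given the score of a fixed report plus one.

A *scoring function* is a map $S\colon\mathsf A\times\mathsf O\to\mathbb R$ such that each $S(A,\cdot)$ is integrable under every $F\in\mathcal M$. No regularity in the first argument is required. We write $\bar S(A,F)=\int S(A,y)\,F(\mathrm dy)$, also when $F$ is a difference of two members of $\mathcal M$.

**Definition 2.1.**

(i) $S$ is *strictly consistent* for $T$ if $\bar S(T(F),F)<\bar S(A,F)$ for all $F\in\mathcal M$ and all $A\ne T(F)$. If such an $S$ exists, $T$ is *elicitable*.

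(ii) $T$ has *CxLS* if $\{F\in\mathcal M\mid T(F)=A\}$ is convex for every $A$.

(iii) The *entropy* of a strictly consistent score is $G(F)=\bar S(T(F),F)$. We call $S$ a *sharpness score* if $G=\kappa\circ T$ for some $\kappa\colon\mathsf A\to\mathbb R$.

Elicitability implies CxLS because $\bar S$ is affine in $F$. To explain the name in (iii), call a random forecast $\mathbf A$ calibrated if the conditional law of $Y$ given $\mathbf A$ lies in $\mathcal M$ and has $T$-value $\mathbf A$. For a sharpness score, $\mathbf E[S(\mathbf A,Y)]=\mathbf E[\kappa(\mathbf A)]$ whenever the left side exists. Ranking calibrated forecasts by such a score thus implements the principle of Gneiting et al. (2007) that one should seek the sharpest among them.

### 2.2 An envelope formula

The next lemma is a standard envelope argument; compare Milgrom and Segal (2002).

**Lemma 2.2.** *Let $S$ be strictly consistent for $T$, with entropy $G$. Let $F,F+\Delta\in\mathcal M$, and put $F_t=F+t\Delta$ and $\sigma(t)=\bar S(T(F_t),\Delta)$. Then $\sigma$ is non-increasing on $[0,1]$, with $\sigma(s)>\sigma(t)$ whenever $s<t$ and $T(F_s)\ne T(F_t)$. Moreover,*

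$$G(F_t)=G(F)+\int_0^t\sigma(s)\,\mathrm ds.\tag{2.1}$$

*In particular, $G$ is concave.*

*Proof.* For $s<t$, consistency at $F_s$ and at $F_t$ gives

$$(t-s)\sigma(t)\le G(F_t)-G(F_s)\le(t-s)\sigma(s),$$

with strict inequalities if $T(F_s)\ne T(F_t)$. Hence $\sigma$ is monotone and bounded, and $t\mapsto G(F_t)$ is Lipschitz with derivative $\sigma$ almost everywhere. ∎

## 3 Structural results

### 3.1 Sufficiency of the CxLS property

A *moment map* is an affine map $\pi$ from $\mathcal M$ to a normed space $\mathcal E$ such that, for every $\ell\in\mathcal E^*$, there is an $\mathcal M$-integrable function $f_\ell$ with $\ell(\pi(F))=\int f_\ell\,\mathrm dF$ on $\mathcal M$. Examples are vectors of means, Bochner expectations, and the map sending $F$ to its density in $L^1$ of a $\sigma$-finite dominating measure.

**Definition 3.1.** $T$ is *concavely determined* if there are a moment map $\pi$, an open convex set $D\supseteq\pi(\mathcal M)$, and functions $\kappa_n\colon\mathsf A\to\mathbb R$ and $k_n\colon D\to\mathbb R$, $n\in\mathbb N$, such that

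(a) the $\kappa_n$ separate the points of $\mathsf A$;

(b) each $k_n$ is concave, and $\kappa_n\circ T=k_n\circ\pi$;

(c) $\sup_n|k_n|$ is locally bounded on $D$.

If $\dim\mathcal E<\infty$, condition (c) can always be arranged. Choose increasing compact sets $C_n\subset D$ whose interiors cover $D$, and divide $\kappa_n$ and $k_n$ by $1+\max_{C_n}|k_n|$.

**Theorem 3.2.** *A concavely determined functional is elicitable if and only if it has CxLS. In that case it admits a sharpness score.*

*Proof.* Assume CxLS, and put

$$H=-\sum_n2^{-n}e^{-k_n},\qquad \kappa=-\sum_n2^{-n}e^{-\kappa_n}.$$

Then $H\circ\pi=\kappa\circ T$. The function $H$ is concave and locally bounded on $D$, hence continuous.

Fix $A\in\mathsf A$. By CxLS, the set $L=\pi(\{T=A\})$ is convex, and $H=\kappa(A)$ on $L$. So the open convex set $\{(z,t)\in D\times\mathbb R\mid t<H(z)\}$ is disjoint from the convex set $L\times\{\kappa(A)\}$. The Hahn–Banach theorem gives $\ell\in\mathcal E^*$ and $a,c\in\mathbb R$ with

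$$\ell(z)+at<c\le\ell(w)+a\kappa(A)\qquad\text{for } z\in D,\ t<H(z),\ w\in L.$$

Taking $z=w$ shows that $a>0$, so we may assume $a=1$. Thus $c-\ell\ge H$ on $D$, with equality on $L$. Define $S(A,y)=c-f_\ell(y)$. Then

$$\bar S(A,F)\ge\kappa(T(F))\quad\text{for all }F\in\mathcal M,\quad\text{with equality if }T(F)=A.$$

It remains to show that equality occurs only then. Suppose it holds at $F_1$, choose $F_0$ with $T(F_0)=A$, and put $z_i=\pi(F_i)$. Then

$$H\Big(\frac{z_0+z_1}2\Big)\le\bar S\Big(A,\frac{F_0+F_1}2\Big)=\frac{H(z_0)+H(z_1)}2.$$

Each $k_n$ is concave, and $t\mapsto-e^{-t}$ is increasing and strictly concave. The last display therefore forces $k_n(z_0)=k_n(z_1)$ for all $n$. By (a), $T(F_1)=A$. ∎

Suppose now that the values of $T$ are non-empty compact convex subsets of $\mathbb R^d$. We call $T$ *concave* if

$$T((1-\lambda)F_0+\lambda F_1)\supseteq(1-\lambda)T(F_0)+\lambda T(F_1)$$

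for all $F_0,F_1\in\mathcal M$ and $\lambda\in[0,1]$, and *convex* if the reverse inclusion always holds. Concavity says that learning which component of a mixture is in force shrinks the set on average. We write $h_K(u)=\max_{x\in K}u\cdot x$ for the support function of $K$.

**Corollary 3.3.** *Let $T$ be concave or convex. Assume that there is a moment map $\pi$ satisfying one of the following conditions.*

*(a) $T$ is a function of $\pi$, and $\pi(\mathcal M)$ is finite-dimensional and relatively open.*

*(b) The Hausdorff distance between $T(F)$ and $T(F')$ is at most $C\|\pi(F)-\pi(F')\|$, for some constant $C$.*

*Then $T$ is elicitable if and only if it has CxLS.*

*Proof.* Let $(u_n)$ be dense in the unit sphere. Put $\kappa_n(K)=h_K(u_n)$ if $T$ is concave, and $\kappa_n(K)=-h_K(u_n)$ if $T$ is convex. These functions separate compact convex sets, and each $\kappa_n\circ T$ is concave. Under (a), take $D=\pi(\mathcal M)$ inside its affine hull. Under (b), take $D=\mathcal E$ and

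$$k_n(z)=\sup_{F\in\mathcal M}\{\kappa_n(T(F))-C\|z-\pi(F)\|\}.$$

These functions are concave and $C$-Lipschitz, and they satisfy $k_n\circ\pi=\kappa_n\circ T$. They are bounded uniformly in $n$ at any point of $\pi(\mathcal M)$. Theorem 3.2 applies in both cases. ∎

Condition (a) holds for every $T$ if $\mathsf O$ is finite and $\mathcal M$ consists of all strictly positive distributions.

**Remark 3.4.** Selective elicitability is of little use for concave functionals. By FFHR (Proposition 3.3), it implies $T((1-\lambda)F_0+\lambda F_1)=T(F_0)\cap T(F_1)$ for $\lambda\in(0,1)$ whenever this intersection is non-empty. Combining this with concavity and letting $\lambda$ tend to $0$ and to $1$ gives $T(F_0)=T(F_1)$. So a functional as in Corollary 3.3 which is concave and has two distinct overlapping values is exhaustively elicitable if it has CxLS, and not elicitable in either sense otherwise.

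### 3.2 Redundancy forces sharpness

Sharpness scores are special; the usual quantile scores are not of this kind. They are unavoidable, however, when a feature $\rho$ of the distribution can be hidden from the report by changing other features.

**Proposition 3.5.** *Let $T$ be elicitable on $\mathcal M$. Let $\mathcal Q\subseteq\mathcal M$ be convex, let $\rho$ be a functional on $\mathcal Q$, and let $\Delta$ satisfy $\mathcal Q+\Delta\subseteq\mathcal M$. Assume that for $F\in\mathcal Q$,*

*(a) $T(F+t\Delta)$ depends on $F$ only through $\rho(F)$, for each $t\in[0,1]$;*

*(b) $T(F)$ does not depend on $F$;*

*(c) $T(F+\Delta)$ determines $\rho(F)$.*

*Then $\rho$ admits a sharpness score on $\mathcal Q$.*

*Proof.* Let $S$ be strictly consistent for $T$, with entropy $G$. Write $A^0$ for the constant value in (b), and $A_r$ for the value of $T(F+\Delta)$ when $\rho(F)=r$. Define

$$S'(r,y)=S(A_r,y)+\bar S(A_r,\Delta)-S(A^0,y).$$

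For $F\in\mathcal Q$ we have $\bar S'(r,F)=\bar S(A_r,F+\Delta)-G(F)$. By (c), $S'$ is strictly consistent for $\rho$, with entropy $G(F+\Delta)-G(F)$. By (2.1) and (a), this entropy depends only on $\rho(F)$. ∎

Following Steinwart et al. (2014), an *oriented identification function* for $\rho\colon\mathcal M\to\mathbb R$ is a function $V$ such that $\bar V(r,F)$ is finite and has the sign of $r-\rho(F)$. This is required for all $F\in\mathcal M$ and all $r$ in an interval containing $\rho(\mathcal M)$. We call $\rho$ a *transformed mean* if $\rho(F)=\psi(\int b\,\mathrm dF)$ for an $\mathcal M$-integrable $b$ and a strictly increasing $\psi$.

**Proposition 3.6.** *Let $\rho\colon\mathcal M\to\mathbb R$ have an oriented identification function. If $\rho$ admits a sharpness score on the convex hull of any three members of $\mathcal M$, then $\rho$ is a transformed mean.*

*Proof.* We may assume that $\rho$ is not constant. Since $\bar V(r,\cdot)$ is affine, $\rho$ is constant on any segment whose endpoints have the same value. It maps any other segment bijectively and monotonically, hence continuously, onto the interval between the values at its endpoints.

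*Step 1.* We show that for $F,F',Z\in\mathcal M$ and $\lambda\in[0,1]$,

$$\rho(F)=\rho(F')\ \Longrightarrow\ \rho((1-\lambda)F+\lambda Z)=\rho((1-\lambda)F'+\lambda Z).\tag{3.1}$$

Let $r_0=\rho(F)=\rho(F')$ and $r_1=\rho(Z)$. The case $r_0=r_1$ is clear, and by symmetry we assume $r_0<r_1$. Let $S$ be a sharpness score on the convex hull of $F,F',Z$, with entropy $\kappa\circ\rho$, and put

$$c(r)=\bar S(r,Z)-\kappa(r).$$

Let $F_t=Z+e^{-t}(F-Z)$ and $r(t)=\rho(F_t)$. Then $t\mapsto r(t)$ is an increasing homeomorphism from $[0,\infty)$ onto $[r_0,r_1)$, and

$$c(r(t))=\bar S(r(t),Z-F_t)=e^{-t}\,\bar S(r(t),Z-F).$$

By Lemma 2.2, the last factor is strictly decreasing in $t$. So $c$ is Borel, locally bounded, and has at most one zero in $[r_0,r_1)$.

Let $\mu$ be the image of Lebesgue measure under $t\mapsto r(t)$. Formula (2.1), with the substitution $\lambda=1-e^{-t}$, gives

$$\kappa(s)-\kappa(r_0)=\int_{[r_0,s]}c\,\mathrm d\mu,\qquad s\in[r_0,r_1).$$

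The same identity holds for the measure $\mu'$ built from $F'$, with the same $\kappa$ and $c$. Hence $c\,\mathrm d\mu=c\,\mathrm d\mu'$. Both measures are atomless and $c$ has at most one zero, so $\mu=\mu'$. Since $\mu([r_0,r(t)])=t$, the measure determines the function $r(t)$. This proves (3.1).

*Step 2.* Herstein and Milnor (1953) proved that a complete preorder on a convex set is represented by an affine function if it has two properties: its upper and lower contour sets are closed along segments, and indifference is preserved by mixing equally with a third element. The order induced by $\rho$ has both. So $\rho=\psi\circ U$ with $U$ affine and $\psi$ strictly increasing.

Fix $r$ in the interior of $\rho(\mathcal M)$. The affine functions $U-\psi^{-1}(r)$ and $-\bar V(r,\cdot)$ have the same sign everywhere and take both signs. On a segment joining a positive to a negative point they have a common zero, so their ratio is the same at both ends. They are therefore positive multiples of each other, and $\rho$ is a transformed mean with $b=-V(r,\cdot)$. ∎

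## 4 Identified sets

We now study functionals of the form

$$T(F)=\{x\in\mathbb R^d\mid g_j(x)\le\beta_j(F)\text{ for all }j\in J\},\qquad\beta_j(F)=\int b_j\,\mathrm dF,\tag{4.1}$$

where the functions $g_j$ and $b_j$ are known. Restrictions on the parameter space correspond to constant $b_j$.

### 4.1 Convex inequalities

In this subsection we make three assumptions.

**(C1)** $J$ is a compact metric space, $(j,x)\mapsto g_j(x)$ is continuous, and each $g_j$ is convex and differentiable.

**(C2)** $b_j(y)$ is measurable in $y$ and continuous in $j$, and $\sup_j|b_j|$ is $\mathcal M$-integrable.

**(C3)** For each $F\in\mathcal M$, the set $T(F)$ is bounded, and some point satisfies all the inequalities strictly (Slater's condition).

Then $T$ is concave, and its values are convex bodies, that is, compact convex sets with interior points.

Let $\mathcal H$ denote $(d-1)$-dimensional Hausdorff measure. A convex body $K$ has a unique outer unit normal $\nu_K(x)$ at $\mathcal H$-almost every $x\in\partial K$ (Schneider, 2014). Let $\gamma$ be the standard Gaussian measure, $\varphi$ its density, and $\gamma_K$ its normalised restriction to $K$. Let $W_2$ be the quadratic Wasserstein distance.

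A *labelling* of $K\in\mathsf A$ is a Borel map $j(\cdot)\colon\partial K\to J$ such that, for every $F$ with $T(F)=K$,

$$g_{j(x)}(x)=\beta_{j(x)}(F)\quad\text{for $\mathcal H$-almost every }x\in\partial K.$$

A labelling reads off from the set alone which inequality is binding where.

**Theorem 4.1.** *Under (C1)–(C3), the following are equivalent.*

*(i) $T$ is elicitable.*

*(ii) $T$ has CxLS.*

*(iii) Every $K\in\mathsf A$ has a labelling.*

*In that case, for any choice of labellings,*

$$S(K,y)=\log\gamma(K)+\frac1{\gamma(K)}\int_{\partial K}\frac{b_{j(x)}(y)-g_{j(x)}(x)}{|\nabla g_{j(x)}(x)|}\,\varphi(x)\,\mathcal H(\mathrm dx)\tag{4.2}$$

*is a sharpness score with entropy $\log\gamma(T(F))$, and*

$$\bar S(K,F)-\bar S(T(F),F)\ge\tfrac12W_2^2(\gamma_K,\gamma_{T(F)}).\tag{4.3}$$

The score charges for the size of the report, and adds the observed slack of those inequalities which the report declares to be binding. The proof uses a Gaussian form of Minkowski's first inequality, which is derived from known results in the Appendix.

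**Lemma 4.2.** *For convex bodies $K,L\subset\mathbb R^d$,*

$$\log\gamma(K)+\frac1{\gamma(K)}\int_{\partial K}(h_L-h_K)(\nu_K)\,\varphi\,\mathrm d\mathcal H\ \ge\ \log\gamma(L)+\tfrac12W_2^2(\gamma_K,\gamma_L).$$

*Proof of Theorem 4.1.* We know that (i) implies (ii).

Assume (ii), and fix $K$ and $x\in\partial K$. For $F$ with $T(F)=K$, let

$$J(x,F)=\{j\in J\mid g_j(x)=\beta_j(F)\}.$$

This set is compact. It is non-empty, since otherwise $x$ would be interior to $K$.

Let $F_1,\dots,F_n$ have the value $K$. Their average $\bar F$ has the value $K$ too. Since $g_j(x)\le\beta_j(F_i)$ for all $i$ and $j$, we get $J(x,\bar F)=\bigcap_iJ(x,F_i)$. By compactness, some $j$ belongs to all the sets $J(x,F)$ with $T(F)=K$. The pairs $(x,j)$ with this property form a compact subset of $\partial K\times J$ with non-empty sections. Such a set has a Borel selection, which proves (iii).

Assume (iii). Fix $K$, a distribution $F_0$ with $T(F_0)=K$, and a Slater point $x_0$ for $F_0$. For almost every $x\in\partial K$, writing $j=j(x)$, convexity gives

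$$|\nabla g_j(x)|\,|x-x_0|\ge\beta_j(F_0)-g_j(x_0)\ge\min_{i\in J}\{\beta_i(F_0)-g_i(x_0)\}>0.$$

So the denominator in (4.2) is essentially bounded away from zero, $S(K,\cdot)$ is integrable, and Fubini's theorem applies. Moreover, $K\subseteq\{g_j\le g_j(x)\}$, so $\nabla g_j(x)$ is an outer normal of $K$ at $x$. Hence $\nabla g_j(x)=|\nabla g_j(x)|\,\nu_K(x)$ almost everywhere.

Now let $F\in\mathcal M$ be arbitrary and $L=T(F)$. For every $z\in L$,

$$\beta_j(F)\ge g_j(z)\ge g_j(x)+|\nabla g_j(x)|\,\nu_K(x)\cdot(z-x).$$

Maximising over $z$ yields

$$\frac{\beta_j(F)-g_j(x)}{|\nabla g_j(x)|}\ge h_L(\nu_K(x))-h_K(\nu_K(x)).$$

Lemma 4.2 now gives $\bar S(K,F)\ge\log\gamma(L)+\frac12W_2^2(\gamma_K,\gamma_L)$. On the other hand, $\bar S(L,F)=\log\gamma(L)$ by the definition of a labelling. This proves (4.3). The measures $\gamma_K$ and $\gamma_L$ have supports $K$ and $L$, so $S$ is strictly consistent. ∎

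Labellings exist in most cases of interest. For finite $J$ we use the following condition, which says that no two inequalities share a piece of boundary:

$$\mathcal H\big(\{g_i=\beta_i(F)\}\cap\{g_j=\beta_j(F')\}\big)=0\quad\text{for all }i\ne j\text{ and }F,F'\in\mathcal M.\tag{4.4}$$

**Corollary 4.3.** *Under (C1)–(C3), $T$ is elicitable in each of the following cases.*

*(i) $J$ is a compact set of unit vectors and $g_u(x)=u\cdot x$. A strictly consistent score is*

$$S(K,y)=\log\gamma(K)+\frac1{\gamma(K)}\int_{\partial K}\big(b_{\nu_K(x)}(y)-\nu_K(x)\cdot x\big)\,\varphi(x)\,\mathcal H(\mathrm dx).$$

*(ii) $J$ is finite and (4.4) holds.*

*Proof.* In (i), the only inequality which can be binding at a point with a unique normal is the one with $u=\nu_K(x)$. So $\nu_K$ is a labelling. In (ii), fix $F_0$ with $T(F_0)=K$, and let $j(x)$ be the first index binding at $x$ under $F_0$. If $T(F)=K$, some index is binding at $x$ under $F$. By (4.4), it equals $j(x)$ for almost every $x$. ∎

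**Remark 4.4.** Case (i) covers the polygon of the Introduction. The requirement of distinct normals matters. The intersection bound $[0,\min(\beta_1,\beta_2)]$ lacks CxLS as soon as $(\beta_1,\beta_2)$ can take the values $(1,2)$ and $(2,1)$. The interval does not show which bound is binding, whereas the shape of the polygon does. Thus an identified set can be elicitable although its one-dimensional projections are not.

### 4.2 Non-convex inequalities

Let $J=\{1,\dots,m\}$, and write $K(\beta)=\{x\mid g_j(x)\le\beta_j\text{ for all }j\}$ for $\beta\in\mathbb R^m$. The *Mangasarian–Fromovitz constraint qualification* holds at $\beta$ if, for each $x\in K(\beta)$, some vector $\xi$ satisfies $\xi\cdot\nabla g_j(x)>0$ for all $j$ with $g_j(x)=\beta_j$.

**Theorem 4.5.** *Let $g_1,\dots,g_m$ be twice continuously differentiable, and let $\beta(F)$ lie in the interior of a compact box $[\underline\beta,\overline\beta]\subset\mathbb R^m$ for all $F\in\mathcal M$. Assume that $K(\overline\beta)$ is compact and that the constraint qualification holds at every point of the box. Then $T$ in (4.1) is elicitable if and only if it has CxLS. In particular, it is elicitable if (4.4) holds.*

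The sets need not be convex or connected. The proof, given in the Appendix, constructs a flow along which all the inequalities become convex after a change of time.

### 4.3 Bounds given by other identifiable functionals

It is natural to replace the means in (4.1) by quantiles or other identifiable functionals. If no inequality is ever slack, as for a rectangle, the set is in bijection with the vector of bounds, and any elicitable bounds will do. We now show that redundancy changes this completely.

Let $g_1,\dots,g_m\colon\mathbb R^d\to[0,\infty)$ be continuous, positively homogeneous of degree one, and not identically zero. Assume:

**(H1)** At every $x\ne0$, at least two of the $g_j$ are positive.

**(H2)** The set $\{g_i=cg_j>0\}$ has empty interior for all $i\neq j$ and $c>0$.

Condition (H1) means that every inequality can be made redundant by tightening the others. An example is $g_j(x)=\max(n_j\cdot x,0)$, where the $n_j$ are the normals of a regular polygon with at least five sides.

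To let the bounds vary separately, we observe $Y=(I,W)$, where $I$ is uniform on $\{1,\dots,m\}$ and $W$ has conditional law $F_j$ given $I=j$. Each $F_j$ ranges over a convex class $\mathcal M_j$, so that $\mathcal M$ is affinely isomorphic to $\prod_j\mathcal M_j$. Let $\rho_j\colon\mathcal M_j\to(0,\infty)$ be surjective and have an oriented identification function. Define

$$T(F)=\{x\in\mathbb R^d\mid g_j(x)\le\rho_j(F_j),\ j=1,\dots,m\}.$$

**Theorem 4.6.** *In this setting the following assertions hold.*

*(i) If $T$ is elicitable, then every $\rho_j$ is a transformed mean.*

*(ii) If $\rho_j(F_j)=\psi_j(\int b_j\,\mathrm dF_j)$ for all $j$, with $\psi_j$ twice continuously differentiable and $\psi_j'>0$, then $T$ is elicitable.*

*In particular, suppose that each $\rho_j$ is twice continuously differentiable, with non-vanishing derivative, inside every segment on which it is not constant. Then $T$ is elicitable if and only if all the $\rho_j$ are transformed means.*

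*Proof.* (i) Fix $j$, and let $\mathcal Q_j$ be the convex hull of three members of $\mathcal M_j$. By orientation, $\rho_j(\mathcal Q_j)$ lies in a compact interval $[r_-,r_+]\subset(0,\infty)$. By (H1) and homogeneity, there is $\varepsilon>0$ such that

$$\{x\mid g_i(x)\le\varepsilon\text{ for all }i\ne j\}\subseteq\{g_j\le r_-\}.$$

Choose $x_0$ with $g_j(x_0)=r_+$, and put $R=\max_ig_i(x_0)$. For $i\ne j$, choose $F_i^0$ and $F_i^1$ with $\rho_i(F_i^0)=\varepsilon$ and $\rho_i(F_i^1)=R$.

Let $\mathcal Q$ consist of those $F$ with $F_j\in\mathcal Q_j$ and $F_i=F_i^0$ for $i\ne j$. Let $\Delta$ be the shift which replaces every $F_i^0$ by $F_i^1$. We verify the assumptions of Proposition 3.5 for $\rho(F)=\rho_j(F_j)$.

Condition (a) is clear. Condition (b) holds because the $j$th inequality is redundant on $\mathcal Q$. Condition (c) holds because the maximum of $g_j$ over $T(F+\Delta)$ equals $\rho_j(F_j)$; it is attained at $\rho_j(F_j)x_0/r_+$.

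So $\rho$ has a sharpness score on $\mathcal Q$. Integrating out the fixed components gives one for $\rho_j$ on $\mathcal Q_j$, and Proposition 3.6 applies.

Part (ii) is proved in the Appendix. For the last assertion, note that along a segment $\rho_j$ is the composition of $\psi_j$ with an affine function. So $\psi_j$ inherits the smoothness required in (ii). ∎

**Example 4.7.** A transformed mean satisfies (3.1). This rules out two natural choices of bounds.

(i) *Unknown coefficients.* The inequality $\mathbf E[a_j]\,n_j\cdot x\le\mathbf E[b_j]$, with $a_j,b_j>0$, corresponds to $\rho_j=\mathbf E[b_j]/\mathbf E[a_j]$. Suppose $(\mathbf E[a_j],\mathbf E[b_j])$ can take the values $(1,1)$, $(2,2)$ and $(1,2)$. The first two give the same ratio, but their equal mixtures with the third give $3/2$ and $4/3$. So the polygon is not elicitable.

(ii) *Quantiles.* Take two continuous, strictly increasing distribution functions on $(0,\infty)$ which share their $\alpha$-quantile and are strictly ordered above it. Their equal mixtures with a third such distribution, having a larger $\alpha$-quantile, have different $\alpha$-quantiles. So a quantile cannot serve as a bound on a class containing such a triple.

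## 5 Expectations of random sets

FFHR (Section 6.3) ask about the elicitability of expectations of random sets; see Molchanov (2017) for the main notions. The Aumann expectation of a random convex body is the mean of its support function, and is elicitable for that reason. We settle two cases which do not reduce to a mean.

### 5.1 The logarithmic mean

Let $\mathbf Y$ be a random convex body with the origin in its interior. Let $\mathcal M$ be a convex class of laws under which $\sup_{|u|=1}|\log h_{\mathbf Y}(u)|$ is integrable. The logarithmic combination of Böröczky et al. (2012) leads to the functional

$$T(F)=\{x\mid u\cdot x\le e^{\beta(u)}\text{ for all }|u|=1\},\qquad\beta(u)=\mathbf E_F[\log h_{\mathbf Y}(u)].$$

In general $e^\beta$ is not a support function, so some of the inequalities are slack.

**Proposition 5.1.** *The logarithmic mean is elicitable on $\mathcal M$.*

*Proof.* The map $F\mapsto\beta$ is a moment map into the continuous functions on the sphere. The logarithm of the radial function of $T(F)$ in a unit direction $v$ is

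$$k_v(\beta)=\inf\{\beta(u)-\log(u\cdot v)\mid |u|=1,\ u\cdot v>0\}.$$

This is concave in $\beta$, and $|k_v(\beta)|\le\|\beta\|_\infty$. Taking $v$ in a countable dense set shows that $T$ is concavely determined.

Suppose $\beta$ and $\beta'$ give the same body $K$. At every boundary point with a unique normal $\nu$, both $\beta(\nu)$ and $\beta'(\nu)$ equal $\log h_K(\nu)$. A convex body is the intersection of its supporting half-spaces at such points (Schneider, 2014). So the body given by a convex combination of $\beta$ and $\beta'$ lies in $K$, and it clearly contains $K$. Hence $T$ has CxLS, and Theorem 3.2 applies. ∎

### 5.2 The Vorob'ev expectation

Let $\mathbf Y$ be a random closed subset of $[-\frac12,\frac12]$ with coverage function $p(w)=\mathbf P(w\in\mathbf Y)$. Let $\mathcal M^*$ be the convex class of laws for which $p$ is continuous, strictly increasing on $[-\frac12,0]$ and strictly decreasing on $[0,\frac12]$. On $\mathcal M^*$, the *Vorob'ev expectation* is the unique Vorob'ev quantile $\{p\ge\alpha\}$ whose length equals the expected length $\int p$ of $\mathbf Y$. FFHR show that quantiles at a fixed level $\alpha$ are elicitable under mild conditions.

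**Theorem 5.2.** *On $\mathcal M^*$, the Vorob'ev expectation has CxLS but is not elicitable. It already fails to be elicitable on a three-dimensional simplex of laws of random, possibly empty, intervals.*

*Proof.* Denote the functional by $T$. Suppose $K=\{p_0\ge\alpha_0\}=\{p_1\ge\alpha_1\}$ has length $\int p_0=\int p_1$. Both statements persist under simultaneous convex combinations of the $p_i$ and the $\alpha_i$. This gives CxLS.

For $\theta=(s,\eta,v)$ with $|s|,|\eta|,|v-\frac12|\le\frac1{20}$, put

$$p_\theta(w)=v+\tfrac18-\tfrac12|w|+\eta w+s\max\{-\tfrac12,\min(\tfrac12,4w)\}.$$

This function takes values in $(0,1)$, has the monotonicity required in $\mathcal M^*$, and has integral $v$. It is the coverage function of the random interval $\{p_\theta\ge U\}$, where $U$ is uniform on $[0,1]$. Choose four affinely independent parameters and mix the corresponding laws. This gives an affine family $F_\theta\in\mathcal M^*$, indexed by an open simplex $\Theta\subset\mathbb R^3$, such that $F_\theta$ has coverage function $p_\theta$.

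Let $c=s+\eta v$. The points $c-v/2$ and $c+v/2$ lie in $[-\frac12,-\frac18]$ and $[\frac18,\frac12]$, respectively. The values of $p_\theta$ at these points differ by $-c+\eta v+s=0$. Hence

$$T(F_\theta)=[c-v/2,\ c+v/2].$$

Suppose $S$ is strictly consistent on this family, and let $G(\theta)$ be its entropy. Let $\sigma(\theta)$ be the gradient of the affine function $\vartheta\mapsto\bar S(T(F_\theta),F_\vartheta)$. It is a supergradient of $G$ at $\theta$, and it depends only on $(c,v)$.

For $\tau>0$, the map $\theta\mapsto\theta'=\theta+\tau(-v,1,0)$ preserves $(c,v)$ and Lebesgue measure. Fix $\tau$ and an open box $B\subset\Theta$ so small that $\theta'\in\Theta$ for all $\theta\in B$. Define

$$k(\theta)=G(\theta')-G(\theta)=\tau\,\sigma(\theta)\cdot(-v,1,0),\qquad\theta\in B.$$

Then $k$ depends only on $(c,v)$. Let $e_1,e_2,e_3$ be the standard basis. The paths $h\mapsto\theta+he_1$ and $h\mapsto\theta'+he_1$ produce the same reports, so (2.1) gives $k(\theta+he_1)=k(\theta)$. Consequently $k$ is a function of $v$ alone on $B$.

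Since $G$ is concave, for almost every $\theta\in B$ it is differentiable at both $\theta$ and $\theta'$, with the same gradient $\sigma(\theta)$. For such $\theta$, differentiate the identity

$$k(v+h)=G\big(\theta'+h(e_3-\tau e_1)\big)-G(\theta+he_3)$$

at $h=0$. This gives $k'(v)=-\tau\,\partial_sG(\theta)$. By Fubini's theorem, there is a pair $(\eta,v)$ for which $\partial_sG(s,\eta,v)$ is almost everywhere constant on an interval of values of $s$. But the report changes with $s$, so this derivative is strictly decreasing by Lemma 2.2. This is a contradiction. ∎

On $\Theta$, the Vorob'ev expectation is an interval depending smoothly on three moments with open range. So the assumption of concavity or convexity cannot be removed from Corollary 3.3.

## 6 Connections to the literature

### 6.1 Statistical forecast evaluation

The construction of scores from supergradients of a concave entropy is classical (Savage, 1971; Gneiting and Raftery, 2007). The closest precursors of Theorem 3.2 are the results of Fissler and Ziegel (2016) and Frongillo and Kash (2021). They elicit a Bayes risk jointly with its minimiser by applying a strictly concave transformation, a device we borrow. In their work the minimiser has to be reported as well. The new point here is that when the concave statistics determine the report, CxLS supplies one supergradient for each entire level set, so nothing further needs to be reported.

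Other examples in which CxLS does not suffice include the mode (Heinrich, 2014) and, under smoothness assumptions on the score, certain prediction intervals (FFHR, Section 4.3). The obstruction in Theorem 5.2 is a family of level sets whose directions rotate. Related obstructions for vector-valued functionals appear in Frongillo and Kash (2015) and Jia (2026). That a quasi-concave function with non-parallel level lines need not be a transform of a concave function goes back to de Finetti (1949). Proposition 3.6 is a version of this fact.

### 6.2 Partial identification

Chernozhukov et al. (2007) characterise identified sets as sets of minimisers of criterion functions which are non-linear in the distribution. Beresteanu and Molinari (2008) and Kaido and Santos (2014) estimate convex identified sets through their support functions. Intersection bounds are studied by Chernozhukov et al. (2013). Inequalities of the form (4.1), typically non-convex, arise in games with multiple equilibria (Galichon and Henry, 2011).

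To our knowledge, it was not known that such a set, with possibly slack inequalities, is the unique minimiser of an expected loss based on one observation. We have not classified general systems $\mathbf E[V_j(x,Y)]\le0$ in which parameter and observation do not separate. Example 4.7 shows that CxLS-type positive results for (4.1) do not make such systems elicitable in general.

### 6.3 Convex geometry

The sets in Corollary 4.3(i) are Wulff shapes. By Aleksandrov's variational lemma, the first variation of their volume is carried by the binding directions (Schneider, 2014). Weighted and Gaussian versions are due to Livshyts (2019) and Huang et al. (2021). Formula (4.2) turns this first variation into a score, and the Gaussian weight makes the score sensitive to translations.

## Appendix: Omitted technical proofs

*Proof of Lemma 4.2.* Let $K_t=(1-t)K+tL$. Let $(X_0,X_1)$ be a $W_2$-optimal coupling of $\gamma_K$ and $\gamma_L$, and let $\mu_t$ be the law of $(1-t)X_0+tX_1$. By McCann (1997), $\mu_t$ has a Lebesgue density $f_t$, and $\int f_t\log f_t$ is convex in $t$. Adding $\frac12\int|x|^2\,\mathrm d\mu_t$ and a constant, we find that the relative entropy $D(t)$ of $\mu_t$ with respect to $\gamma$ satisfies

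$$D(t)\le(1-t)D(0)+tD(1)-\tfrac12t(1-t)W_2^2(\gamma_K,\gamma_L).$$

Here $D(0)=-\log\gamma(K)$ and $D(1)=-\log\gamma(L)$. Since $\mu_t(K_t)=1$, Jensen's inequality gives $D(t)\ge-\log\gamma(K_t)$. Hence

$$\liminf_{t\downarrow0}\frac{\log\gamma(K_t)-\log\gamma(K)}t\ge\log\gamma(L)-\log\gamma(K)+\tfrac12W_2^2(\gamma_K,\gamma_L).\tag{A.1}$$

For an upper bound, fix an interior point $o$ of $K$. For a unit vector $u$, let $x(u)=o+R(u)u$ be the boundary point in direction $u$. For almost every $u$ it has a unique normal $\nu$, and $u\cdot\nu$ is bounded away from zero. If $o+ru\in K_t$, then

$$(o+ru)\cdot\nu\le x(u)\cdot\nu+t(h_L-h_K)(\nu).$$

Thus $r\le R(u)+tw(u)$, where $w(u)=(h_L-h_K)(\nu)/(u\cdot\nu)$ is bounded. Integrating in polar coordinates around $o$ gives

$$\gamma(K_t)\le\gamma(K)+t\int\varphi(x(u))R(u)^{d-1}w(u)\,\mathrm du+o(t).$$

The map $u\mapsto x(u)$ has Jacobian $R(u)^{d-1}/(u\cdot\nu)$. So the last integral equals $\int_{\partial K}(h_L-h_K)(\nu_K)\varphi\,\mathrm d\mathcal H$. Combining this with (A.1) proves the lemma. ∎

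*Proof of Theorem 4.5.* Let $N=K(\overline\beta)$. We may assume $N\ne K(\underline\beta)$, as $T$ is constant otherwise.

*Step 1: a flow.* For $x\in N$, let $I(x)=\{j\mid g_j(x)\ge\underline\beta_j\}$. Apply the constraint qualification at the componentwise maximum of $g(x)$ and $\underline\beta$. This gives a vector having positive inner product with $\nabla g_j(x)$ for all $j\in I(x)$. The same vector works at nearby points $x'$, since $I(x')\subseteq I(x)$ for them. By a partition of unity and compactness, there are a smooth, compactly supported vector field $\xi$ and a constant $c>0$ with

$$\xi\cdot\nabla g_j\ge c\quad\text{on }N\cap\{g_j\ge\underline\beta_j\},\qquad j=1,\dots,m.\tag{A.2}$$

Let $\Phi_t$ be its flow. For $\beta$ in the box, $x\in K(\beta)$ and $t>0$, we claim that

$$g_j(\Phi_{-t}(x))<\beta_j\quad\text{for all }j.\tag{A.3}$$

By (A.2), this holds for small $t$. At a first later time of equality, the function $t\mapsto g_j(\Phi_{-t}(x))$ would have a non-negative derivative, contradicting (A.2). In particular, $K(\beta)$ is the closure of its interior.

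*Step 2: concave statistics.* Fix $z\in N\setminus K(\underline\beta)$, and let $f_j(t)=g_j(\Phi_t(z))$. By (A.2) and (A.3), the orbit of $z$ lies in $N$ exactly for $t$ in a half-line $(-\infty,t_z]$. On this half-line, $f_j'\ge c$ wherever $f_j\ge\underline\beta_j$. So the orbit lies in $K(\underline\beta)$ for all sufficiently negative $t$, and

$$\tau_z(K)=\max\{t\mid\Phi_t(z)\in K\}$$

is finite for every $K=K(\beta)$ with $\beta$ in the box.

The derivatives $f_j''$ are bounded on the half-line. Choose $M>0$ with $Mc\ge\sup_{j,\,t\le t_z}|f_j''(t)|$, and substitute $s=-e^{-Mt}$. Wherever $f_j\ge\underline\beta_j$,

$$\frac{\mathrm d^2f_j}{\mathrm ds^2}=\frac{f_j''+Mf_j'}{(\mathrm ds/\mathrm dt)^2}\ge0.$$

Thus $\max(f_j,\underline\beta_j)$, as a function of $s$, is first constant and then possibly increasing and convex. So it is convex. The set of pairs $(s,\beta)$, with $\beta$ in the box and $\Phi_t(z)\in K(\beta)$, is therefore convex. It follows that $-\exp(-M\tau_z(K(\beta)))$ is concave in $\beta$.

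Let $z$ range over a countable dense subset of $N\setminus K(\underline\beta)$. If $K(\beta)\not\subseteq K(\beta')$, then $K(\beta)\setminus K(\beta')$ has interior points, so it contains such a $z$. Then $\tau_z(K(\beta))\ge0>\tau_z(K(\beta'))$. Hence $T$ is concavely determined, and Theorem 3.2 gives the equivalence.

*Step 3: condition (4.4) implies CxLS.* Let $\beta,\beta'\in\beta(\mathcal M)$ give the same set $K$, and let $J_0=\{j\mid\beta_j=\beta_j'\}$. By (4.4), at $\mathcal H$-almost every point of $\partial K$ some inequality in $J_0$ is binding.

Any ball centred on $\partial K$ meets both the interior and the complement of $K$. Its intersection with $\partial K$ therefore has positive $\mathcal H$-measure. So the points just described are dense in $\partial K$. By continuity, some inequality in $J_0$ is binding at every point of $\partial K$.

Let $\beta''$ be a convex combination of $\beta$ and $\beta'$. Clearly $K\subseteq K(\beta'')$. If $z\in K(\beta'')\setminus K$, its orbit meets $\partial K$ at a negative time. At that point $g_j=\beta_j''$ for some $j\in J_0$, contradicting (A.3). Hence $K(\beta'')=K$. ∎

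*Proof of Theorem 4.6(ii).* The vector of the means $\beta_j=\int b_j\,\mathrm dF_j$ is a moment map on $\mathcal M$. Its range is the open box $\prod_j\psi_j^{-1}((0,\infty))$.

Fix a unit vector $u$. For each $j$ with $g_j(u)>0$, put $\chi_j(t)=\psi_j^{-1}(g_j(u)t)$, $t>0$. The radial function of $T(F)$ in direction $u$ equals $\min_j\chi_j^{-1}(\beta_j)$, the minimum being over these $j$. Let $\omega_u$ solve

$$\frac{\omega_u''}{\omega_u'}=\min_j\frac{\chi_j''}{\chi_j'}\quad\text{on }(0,\infty),\qquad\omega_u'>0.$$

Then $\omega_u'/\chi_j'$ is non-increasing, so each $\omega_u\circ\chi_j^{-1}$ is concave. Hence $\omega_u$, applied to the radial function, gives a concave function of $\beta$. The radial function is continuous in $u$ and determines the set. Taking countably many dense directions shows that $T$ is concavely determined.

To verify CxLS, let $r$ and $r'$ be two vectors of bounds giving the same set. Then

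$$q:=\max_jg_j/r_j=\max_jg_j/r_j'.$$

By (H2), the sets $\{g_i/r_i=g_j/r_j'>0\}$ with $i\ne j$ are nowhere dense. So at a dense set of points both maxima are attained by the same index, which must belong to $J_0=\{j\mid r_j=r_j'\}$. By continuity, $q=\max_{j\in J_0}g_j/r_j$ everywhere.

For a mixture of the two distributions, each bound $r_j''$ lies between $r_j$ and $r_j'$. Hence $g_j/r_j''\le q$ for all $j$, and $r_j''=r_j$ for $j\in J_0$. So $\max_jg_j/r_j''=q$, and the mixture gives the same set. Theorem 3.2 completes the proof. ∎
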